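\documentclass[11pt, reqno]{article}
\usepackage[letterpaper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[T1]{fontenc}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks, citecolor=magenta, linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\fro}[1]{\lVert #1\rVert_F}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Approximate Matrix Multiplication without Random Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the approximate matrix multiplication theorem of Uffenheimer and Weinstein. For $n\times n$ matrices $A,B$ and $r\le n$, one can compute in $O(n^2(r+\log n))$ time a matrix $C$ with mean $\frac rn AB$, expected squared error at most $(1-\frac rn)\fro{AB}^2$, and variance at most $\fro{AB}^2/n^2$ in each entry. The rescaled matrix $\frac nr C$ is unbiased and has variance at most $\fro{AB}^2/(nr)$ in each entry.

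The original proof flattens the product with a random rotation. We show that no flattening is needed: it is enough to sample entries of the product in one \emph{fixed} basis. The mean and the total error then follow from linearity of expectation, and the per-entry variance from the probability that two given entries are both sampled.
\end{abstract}

\section{Introduction}

Multiplying two $n\times n$ matrices directly takes $n^2$ inner products. In \emph{approximate matrix multiplication} (AMM) we can afford about $rn$ of them, and ask how well the product can be estimated on this budget. Pagh \cite{Pag13} combined hashing with the FFT to obtain, in $O(rn^2\log n)$ time, an unbiased estimate with variance at most $\fro{AB}^2/(nr)$ in every entry. Andersson and Karppa \cite{AK26} showed that his analysis also applies with the Walsh--Hadamard transform. Uffenheimer and Weinstein \cite{UW26} made the logarithm in the runtime additive, and gave a biased estimate whose error vanishes at $r=n$. We prove their result in the following, slightly sharper, form.

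\begin{theorem}\label{thm:main}
Let $A,B\in\R^{n\times n}$, let $1\le r\le n$ be an integer, and put $p=r/n$. In worst-case time $O(n^2(r+\log n))$ one can compute a random matrix $C$ such that $C$ and $\widehat C=C/p$ satisfy, for all $i,j$,
\begin{align*}
\E[C]&=p\,AB, & \E\fro{C-AB}^2&\le(1-p)\fro{AB}^2, & \Var(C_{i,j})&\le\min\{p,1-p\}\frac{\fro{AB}^2}{n^2},\\
\E[\widehat C]&=AB, & \E\fro{\widehat C-AB}^2&\le\Big(\frac nr-1\Big)\fro{AB}^2, & \Var(\widehat C_{i,j})&\le\frac{\fro{AB}^2}{nr}.
\end{align*}
If $n$ is a power of two, both bounds on the total error are equalities.
\end{theorem}

The proof in \cite{UW26}, written for powers of two, follows the Fast-JL approach of Ailon and Chazelle \cite{AC06}. It introduces a family of rotations indexed by random sign vectors and shows that they respect matrix products. It then expands in the signs twice: once to find the mean, and once to show that all entries of the rotated product have the same second moment. The per-entry variance is stated there without a derivation \cite[Remark 2.7]{UW26}.

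We keep their outline (transform, compute $rn$ entries, transform back) and their runtime count, but we delete the signs. The family of rotations, its product rule and both expansions disappear with them. What remains also proves the per-entry bounds, and it applies to the original algorithm as well (Remark \ref{rem:signs}).

The ingredients are standard. The mean and total error of plain entry sampling are noted in \cite[Remark 2.7]{UW26}, and are familiar from random sparsification of gradients \cite{SCJ18}. Our variance calculation is the classical one for sampling without replacement \cite[Chapter 2]{Coc77}. Estimating Fourier coefficients from uniform samples is a basic tool in sparse Fourier algorithms (see \cite{GGI02} and \cite[Section 1.5.1]{NSW19}) and in the study of signals with missing samples \cite{SSA14}. Our contribution is the observation that this estimator, applied to $AB$, already gives the whole theorem.

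\section{Sampling in a Fixed Walsh--Hadamard Basis}

\subsection{Preliminaries}

Indices range over $[n]=\{0,\dots,n-1\}$, and $\odot$ is the entrywise product. Arithmetic operations and draws of uniform random indices have unit cost. For now, let $n$ be a power of two. The Walsh--Hadamard matrix has entries
\[
H_{i,k}=(-1)^{\langle i,k\rangle}/\sqrt n,
\]
where $\langle i,k\rangle$ is the inner product of the binary expansions. It is symmetric and orthogonal, so the map $X\mapsto HXH$ is its own inverse and preserves the Frobenius norm. The fast Walsh--Hadamard transform multiplies a vector by $H$ in $O(n\log n)$ time.

\subsection{Sketch Idea}

Keeping a random $p$-fraction of the entries of a matrix multiplies it by $p$ on average, and loses on average a $(1-p)$-fraction of its squared norm. This is true however unbalanced the matrix is, so it is true in any orthonormal basis.

The basis matters only for the per-entry variance. If we sample the entries of $X=HABH$ and transform back, then each sampled entry contributes to each output entry with weight $\pm1/n$. Up to signs, all output entries are therefore sample sums from the same list of numbers, and one variance bound serves them all. This uses only that the entries of $H$ have equal magnitude. The matrix $X$ may well have just one nonzero entry.

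\subsection{The Algorithm}

\begin{algorithm}[H]
\caption{AMM in a fixed basis}\label{alg}
\begin{algorithmic}[1]
\Require $n\times n$ matrices $A,B$ and an integer $1\le r\le n$.
\Ensure an estimate $C$ of $AB$.
\State Compute $HA$ and $BH$. Write $X=(HA)(BH)$, without computing this product.
\State Draw a uniformly random set $\Omega\subseteq[n]^2$ of size $rn$, and let $S$ be its $0/1$ indicator matrix.
\State Compute $S\odot X$, using one inner product for each position in $\Omega$.
\State \Return $C=H(S\odot X)H$.
\end{algorithmic}
\end{algorithm}

\textbf{Runtime.} Steps 1 and 4 together consist of $4n$ fast transforms, which cost $O(n^2\log n)$. Step 2 costs $O(n^2)$, by shuffling the list of positions. Step 3 consists of $rn$ inner products of length $n$. The total is $O(n^2(r+\log n))$ on every run.

\subsection{Error Analysis}

The only random object is $S$. We use $s,t$ for positions in $[n]^2$, and record that
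\[
HXH=AB,\qquad \fro X=\fro{AB},\qquad \E[S_t]=\E[S_t^2]=p.
\]

\begin{proposition}\label{prop:total}
We have $\E[C]=p\,AB$, and $\E\fro{\lambda C-AB}^2=(\lambda^2p-2\lambda p+1)\fro{AB}^2$ for every $\lambda\in\R$.
\end{proposition}

\begin{proof}
By linearity, $\E[C]=H(pX)H=p\,AB$. Since $\lambda C-AB=H(\lambda S\odot X-X)H$,
\[
\E\fro{\lambda C-AB}^2=\sum_t\E[(\lambda S_t-1)^2]\,|X_t|^2=(\lambda^2p-2\lambda p+1)\fro{AB}^2.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:entry}
For all $i,j$ we have $\Var(C_{i,j})\le\min\{p,1-p\}\,\fro{AB}^2/n^2$.
\end{proposition}

\begin{proof}
Assume $n\ge2$, as otherwise $C$ is deterministic. Write $C_{i,j}=\sum_tS_tz_t$, where $z_{(k,\ell)}=H_{i,k}X_{k,\ell}H_{\ell,j}$, so that $|z_t|=|X_t|/n$. Two distinct positions both lie in $\Omega$ with probability $q=p\cdot\frac{rn-1}{n^2-1}\le p^2$. Hence
\begin{equation}\label{eq:var}
\Var(C_{i,j})=\underbrace{(p-q)\sum_tz_t^2+q\Big(\sum_tz_t\Big)^2}_{\E[C_{i,j}^2]}-\;p^2\Big(\sum_tz_t\Big)^2\le(p-q)\frac{\fro{AB}^2}{n^2}.
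\end{equation}
Finally, $p-q=\Pr[s\in\Omega,\ t\notin\Omega]$ for $s\neq t$, which is at most both $p$ and $1-p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:total} with $\lambda=1$ and $\lambda=1/p$ gives the means and the total errors, with equality. Proposition \ref{prop:entry} bounds the variance of $C_{i,j}$, and dividing by $p^2$ gives $\Var(\widehat C_{i,j})\le\fro{AB}^2/(pn^2)=\fro{AB}^2/(nr)$. This settles powers of two, the case treated in \cite{UW26}.

For other $n$, use the unitary DFT matrix $U$. It is symmetric, its entries have modulus $1/\sqrt n$, and for every $n$ both $U$ and $U^*$ can be applied to a vector in $O(n\log n)$ arithmetic operations \cite{Blu70}. Put $X=(UA)(BU)$ and return the real part of $U^*(S\odot X)U^*$. The proof of Proposition \ref{prop:total} applies to this complex matrix. As $AB$ is real, taking the real part preserves the mean and cannot increase the error. The proof of Proposition \ref{prop:entry} applies with $z_{(k,\ell)}=\operatorname{Re}\big((U^*)_{i,k}X_{k,\ell}(U^*)_{\ell,j}\big)$, because \eqref{eq:var} needs only $|z_t|\le|X_t|/n$.
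\end{proof}

The following remarks compare the result with \cite{UW26} and are not part of the proof. From here on, $n\ge2$ is a power of two.

\begin{remark}[The exact variance]
Substituting the value of $q$ and $\sum_tz_t=(AB)_{i,j}$ into the equality in \eqref{eq:var} gives
\[
\Var(C_{i,j})=\frac{p(1-p)}{n^2-1}\Big(\fro{AB}^2-(AB)_{i,j}^2\Big).
\]
The value $(1-p)\fro{AB}^2/n^2$ in \cite[Remark 2.7]{UW26} should thus be read as an upper bound on the variance about the mean. The mean squared error of an entry also contains the squared bias $(1-p)^2(AB)_{i,j}^2$, as it does for any estimator with mean $p\,AB$.
\end{remark}

\begin{remark}[The original algorithm]\label{rem:signs}
Let $h_k$ be the $k$-th column of $H$. The output of the algorithm in \cite{UW26} is
\begin{equation}\label{eq:signed}
DH\big(S\odot(HD\,AB\,D'H)\big)HD'=\sum_{(k,\ell)\in\Omega}(Dh_k)(Dh_k)^\top AB\,(D'h_\ell)(D'h_\ell)^\top,
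\end{equation}
where $D,D'$ are independent uniformly random diagonal sign matrices. This is Algorithm \ref{alg} run on $DA$ and $BD'$, with the signs undone at the end. Sign changes preserve norms and variances, so Theorem \ref{thm:main} and the exact variance formula hold for \eqref{eq:signed} for \emph{every fixed} $D,D'$. The mean does not depend on $D,D'$, so they also hold for random signs.

With random signs, \cite{UW26} obtain the total error even for a prescribed set $\Omega$ of size $rn$. This too follows from Proposition \ref{prop:total}, whose proof uses only $\Pr[t\in\Omega]=p$. Indeed, the sign matrix $Z_a=\mathsf{Diag}(\sqrt n\,h_a)$ satisfies $Z_ah_k=h_{k\oplus a}$, where $\oplus$ is bitwise XOR. Replace $(D,D')$ by $(DZ_a,D'Z_b)$ for independent uniform $a,b\in[n]$. This leaves the distribution of the signs unchanged. In \eqref{eq:signed} it amounts to replacing $\Omega$ by $\Omega\oplus(a,b)$, which contains each position with probability $p$.
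\end{remark}

\section{Discussion}

The algorithm of \cite{UW26} has two sources of randomness, the signs and the positions. Either one gives the mean and the total error, but the signs alone do not give the per-entry bound. To see this, let $\Omega$ consist of the first $r$ rows. Then \eqref{eq:signed} equals $\sum_{k<r}(Dh_k)(Dh_k)^\top AB$. If $AB$ has a single nonzero column, the output is supported on that column. The variances of its $n$ entries sum to the total error minus the squared bias, which is $p(1-p)\fro{AB}^2$. So one of them is at least $p(1-p)\fro{AB}^2/n$, which is at least $n/2$ times the bound in Proposition \ref{prop:entry}.

Consequently, an argument that works for every $\Omega$, as flattening does, cannot prove the full theorem. It has to be supplemented by information on how the positions are chosen. For uniformly chosen positions, the two probabilities $p$ and $q$ supply that information, and they suffice for the rest of the theorem too.

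\end{document}
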